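\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\tr}[1]{{#1}^{\intercal}}
\newcommand{\tstem}{\tau_\mathsf{stem}}
\newcommand{\tloop}{\tau_\mathsf{loop}}

\title{Linear Ranking with Non-decreasing Invariants:\\ A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the synthesis of termination arguments by linear constraint solving.
Heizmann, Hoenicke, Leike, and Podelski showed that their or-to-plus method finds a linear ranking function with a non-decreasing linear supporting invariant for a linear lasso program over the reals, provided that such a pair exists.
We give a short proof of this theorem, for all such programs with non-empty stem and loop.
The proof needs no auxiliary lemma and no case distinction.
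We show that one system of inequalities about two consecutive loop steps is unsatisfiable.
A single Farkas certificate for this system contains both the ranking function and the invariant that the method asks for.
\end{abstract}

\section{Introduction}

Termination proofs can often be found by solving constraints.
For a loop given by a conjunction of linear inequalities, linear constraints suffice to find a linear ranking function~\cite{CS01,PR04}.
If the ranking function relies on an invariant that must be found at the same time, the natural constraints are non-linear~\cite{BMS05,Leike13}.
The survey~\cite{BGOW25} gives an overview of the area.

A \emph{lasso program}, in which a stem is executed once before a loop is entered, is the simplest kind of program that calls for such an invariant.
Figure~\ref{fig-example} shows one.
For these programs, Heizmann, Hoenicke, Leike, and Podelski~\cite{HHLP13} strengthened the non-linear constraints to linear ones.
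Their \emph{or-to-plus method} loses solutions.
Their main theorem says that, over the reals, it does not lose all of them if the program has a linear ranking function whose linear supporting invariant is non-decreasing.
In this paper, we give a simpler proof of that theorem.

\begin{figure}[t]
\begin{center}
\begin{minipage}{4cm}
\begin{verbatim}
y := 23;
while( x >= 0 ) {
    x := x - y;
    y := y + 1;
}
\end{verbatim}
\end{minipage}
\begin{minipage}{7cm}
\[
\begin{array}{ll}
\tstem: & y'=23\\[2mm]
\tloop: & x\geq 0 \;\land\; x'=x-y \;\land\; y'=y+1
\end{array}
\]
\end{minipage}
\end{center}
\caption{The lasso program $P_\mathsf{yPositive}$ from~\cite{HHLP13}. The ranking function $x$ is supported by the non-decreasing invariant $y-1\geq 0$.}
\label{fig-example}
\end{figure}

The proof in~\cite{HHLP13} repairs a given termination argument until it satisfies the stronger constraints.
It rests on a lemma that turns a disjunction of two inequalities into a weighted sum; the lemma is proved by passing through Farkas' Lemma and back.
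A first use of the lemma yields a corrected ranking function.
The corrected function is then shown to be still decreasing, and a second use of the lemma, on the corrected function, yields a scaling factor for the invariant.
Both uses have a satisfiability side condition, which is derived from an assumption about the executions of the program.
Ben-Amram and Genaim~\cite{BG17} later generalized the lemma and used the same scheme of successive corrections to convert multiphase ranking functions into nested ones.

Our proof does without the lemma, the corrections, and the side condition.
Its key is to compare the \emph{slacks} of the loop's inequalities in two consecutive steps.
If the first step starts in the invariant, then some slack must shrink: otherwise we could extrapolate the two steps until the given ranking function becomes negative.
We apply Farkas' Lemma to this fact, once.
The resulting identity is already the or-to-plus inequality, with a weighted sum of the slacks as the ranking function.

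For loops without stem and invariant, the inequalities that we use are known.
Their Farkas certificates are, up to scaling, the solutions of the linear system of Podelski and Rybalchenko~\cite{PR04}.
Up to a change of variables, they are the depth-one case of the system whose unsatisfiability characterizes multiphase ranking functions in the work of Ben-Amram, Dom\'enech, and Genaim~\cite{BDG19}; that characterization is itself derived with the generalized lemma of~\cite{BG17}.
A similar pair of a transition and a direction occurs in the nontermination arguments of Leike and Heizmann~\cite{LH14}.
What we add is the observation that a non-decreasing invariant can join this system as one more inequality, and that its multiplier then supplies the sum in the or-to-plus constraints.

\section{Preliminaries: Linear Arithmetic}

All variables range over the reals.
A \emph{linear function} may have a constant term, i.e., it has the form $h(\vec u)=\tr{\vec c}\vec u+c_0$.
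Inequalities between vectors are meant entry by entry.
Every linear function $h$, and hence every vector of linear functions, satisfies
\begin{equation}
h\big((1-t)\vec u+t\vec v\big)=h(\vec u)+t\big(h(\vec v)-h(\vec u)\big)\qquad\text{for all }t\in\mathbb{R}.
\label{eq-affine}
\end{equation}

\paragraph{Farkas' Lemma.}
This is the only result that we quote~\cite[Corollaries 7.1e and 7.1h]{Schrijver86}.
Let $C$ be a conjunction $h_1\geq 0\land\dots\land h_k\geq 0$, where the $h_i$ are linear functions.
\begin{itemize}
\item \emph{Basic form.} If $C$ is unsatisfiable, then there are $\lambda_1,\dots,\lambda_k\geq 0$ such that $\sum_i\lambda_ih_i$ is the constant function $-1$.
\item \emph{Affine form.} If $C$ is satisfiable and $h$ is a linear function, then $C$ implies $h\geq 0$ if and only if there are $\lambda_1,\dots,\lambda_k\geq 0$ such that $h-\sum_i\lambda_ih_i$ is a non-negative constant.
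\end{itemize}
The affine form is part of the definition of the method.
The basic form is the tool of our proof.

\section{Lasso Programs}

The notions in this section and the next are those of~\cite{HHLP13}.

\begin{definition}[Linear Lasso Program]
A \emph{linear lasso program} is a pair $P=(\tstem,\tloop)$ of binary relations on $\mathbb{R}^n$, each given by a finite conjunction of non-strict linear inequalities.
An \emph{execution} of $P$ is a finite or infinite sequence of states in which the first step belongs to $\tstem$ and all later steps belong to $\tloop$.
\end{definition}

We assume throughout that $\tstem$ and $\tloop$ are non-empty, so that the affine form of Farkas' Lemma applies to them.
This is weaker than the standing assumption of~\cite{HHLP13} that some execution has at least three states.

\paragraph{Slack.}
If the loop is given by $A_\mathsf{loop}\binom{\vec x}{\vec x'}\leq\vec b_\mathsf{loop}$, we call the vector
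\[
L(\vec x,\vec x')\;=\;\vec b_\mathsf{loop}-A_\mathsf{loop}\tbinom{\vec x}{\vec x'}
\]
the \emph{slack} of the pair $(\vec x,\vec x')$.
Thus $\tloop(\vec x,\vec x')$ holds if and only if $L(\vec x,\vec x')\geq 0$.

\paragraph{Linear Inductive Invariant.}
For a linear function $g$, the predicate $g\geq 0$ is a \emph{linear inductive invariant} of $P$ if it holds after every stem step and is preserved by every loop step.

\paragraph{Linear Ranking Function with Supporting Invariant.}
Let $g\geq 0$ be a linear inductive invariant of $P$.
A linear function $f$ is a \emph{linear ranking function with supporting invariant} $g\geq 0$ if there is a $\delta>0$ such that, for all $\vec x$ and $\vec x'$,
\begin{align}
g(\vec x)\geq 0\;\land\;\tloop(\vec x,\vec x') &\;\rightarrow\; f(\vec x)-f(\vec x')\geq\delta, \tag{$\varphi_\mathsf{rkDecr}$}\label{rk-decr}\\
g(\vec x)\geq 0\;\land\;\tloop(\vec x,\vec x') &\;\rightarrow\; f(\vec x)\geq 0. \tag{$\varphi_\mathsf{rkBound}$}\label{rk-bound}
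\end{align}
Every loop step of an execution starts in the invariant, so such a pair rules out infinite executions.

\section{The Or-to-Plus Method}\label{sec-method}

The method searches for the coefficients of two linear functions $F$ and $G$ and for a number $\delta>0$ such that the following \emph{or-to-plus constraints} hold for all $\vec x$ and $\vec x'$.
\begin{align}
\tstem(\vec x,\vec x') &\;\rightarrow\; G(\vec x')\geq 0 \tag{$\varphi_1$}\label{phi1}\\
\tloop(\vec x,\vec x') &\;\rightarrow\; G(\vec x')-G(\vec x)\geq 0 \tag{$\varphi_2$}\label{phi2}\\
\tloop(\vec x,\vec x') &\;\rightarrow\; F(\vec x)-F(\vec x')-G(\vec x)\geq\delta \tag{$\varphi_3$}\label{phi3}\\
\tloop(\vec x,\vec x') &\;\rightarrow\; F(\vec x)\geq 0 \tag{$\varphi_4$}\label{phi4}
\end{align}
No unknown coefficient occurs in a premise.
The affine form of Farkas' Lemma therefore turns each implication into an equivalent condition that is linear in the unknowns and the multipliers.

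\begin{center}
\fbox{
\begin{minipage}{11cm}
\textbf{The Or-to-Plus Method~\cite{HHLP13}}
\begin{description}
\item[Input:] a linear lasso program $P$.
\item[Output:] linear functions $F$ and $G$, or failure.
\end{description}
\begin{enumerate}
\item Write down \eqref{phi1}--\eqref{phi4} for $P$.
\item Eliminate $\vec x$ and $\vec x'$ by the affine form of Farkas' Lemma.
\item Solve the resulting linear constraints; fail if they have no solution.
\end{enumerate}
\end{minipage}
}
\end{center}

So the method succeeds exactly if \eqref{phi1}--\eqref{phi4} have a solution, and then it returns one.
Every solution is a termination argument.
Indeed, $G\geq 0$ is an inductive invariant by \eqref{phi1} and \eqref{phi2}.
In a loop step with $G(\vec x)\geq 0$, the value of $F$ drops by at least $\delta$ by \eqref{phi3}, and $F(\vec x)\geq 0$ by \eqref{phi4}.

\section{Completeness of the Or-to-Plus Method}

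Completeness is stated relative to the following class of invariants from~\cite{HHLP13}.

\begin{definition}[Non-decreasing Invariant]
A linear inductive invariant $g\geq 0$ is \emph{non-decreasing} if $g(\vec x')\geq g(\vec x)$ for every pair $(\vec x,\vec x')$ in $\tloop$.
\end{definition}

By \eqref{phi2}, each invariant that the method returns is of this kind.

\begin{theorem}[Completeness~\cite{HHLP13}]\label{thm-completeness}
Let $P$ be a linear lasso program over the reals with non-empty stem and loop.
If $P$ has a linear ranking function with a non-decreasing linear supporting invariant, then the or-to-plus method succeeds on $P$ and returns such a pair.
\end{theorem}

\begin{proof}
Let $f$ be the given ranking function and $g\geq 0$ its invariant.
By Section~\ref{sec-method}, it suffices to exhibit a solution of \eqref{phi1}--\eqref{phi4}.
We claim that the linear inequalities
\begin{equation}
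g(\vec x)\geq 0,\qquad L(\vec x,\vec x')\geq 0,\qquad L(\vec x',\vec x'')-L(\vec x,\vec x')\geq 0
\label{eq-system}
\end{equation}
in the variables $\vec x,\vec x',\vec x''$ are unsatisfiable.
Suppose that we have a solution, so that in particular $(\vec x,\vec x')$ is a loop step that starts in the invariant.
For $t\geq 0$, put $(\vec z,\vec z')=(1-t)(\vec x,\vec x')+t(\vec x',\vec x'')$.
Equation~\eqref{eq-affine} gives
\begin{align*}
L(\vec z,\vec z') &\geq L(\vec x,\vec x')\geq 0 && \text{by \eqref{eq-system},}\\
g(\vec z) &\geq g(\vec x)\geq 0 && \text{since $g$ is non-decreasing,}\\
f(\vec z) &\leq f(\vec x)-t\delta && \text{by \eqref{rk-decr}.}
\end{align*}
For large $t$, the pair $(\vec z,\vec z')$ violates \eqref{rk-bound}.
This proves the claim.

By the basic form of Farkas' Lemma, there are a number $\mu\geq 0$ and vectors $\vec\lambda,\vec\kappa\geq 0$ such that, for all $\vec x,\vec x',\vec x''\in\mathbb{R}^n$,
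\begin{equation}
\mu\, g(\vec x)\;+\;\tr{\vec\lambda}L(\vec x,\vec x')\;+\;\tr{\vec\kappa}\big(L(\vec x',\vec x'')-L(\vec x,\vec x')\big)\;=\;-1.
\label{eq-certificate}
\end{equation}
Here $\vec x''$ occurs only in the term $\tr{\vec\kappa}L(\vec x',\vec x'')$, so the function $\tr{\vec\kappa}L$ does not depend on its second argument.
We can therefore define linear functions
\[
F(\vec x)=\tr{\vec\kappa}L(\vec x,\vec x')\qquad\text{and}\qquad G(\vec x)=\mu\, g(\vec x),
\]
and \eqref{eq-certificate} reads
\[
F(\vec x)-F(\vec x')-G(\vec x)\;=\;1+\tr{\vec\lambda}L(\vec x,\vec x').
\]
The slack of a loop step is non-negative, so this identity gives \eqref{phi3} with $\delta=1$, and the definition of $F$ gives \eqref{phi4}.
Finally, $g$ satisfies \eqref{phi1} and \eqref{phi2} by assumption, and hence so does its non-negative multiple $G$.
\qed
\end{proof}

The connection with~\cite{PR04} can now be made explicit.
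Write $A_\mathsf{loop}=(A\;\,A')$ and set $\mu=0$.
Comparing coefficients turns \eqref{eq-certificate} into
\[
\tr{\vec\kappa}A'=0,\qquad \tr{(\vec\kappa-\vec\lambda)}A=0,\qquad \tr{\vec\lambda}(A+A')=0,\qquad \tr{\vec\lambda}\vec b_\mathsf{loop}=-1.
\]
Up to scaling, this is the test of Podelski and Rybalchenko for a linear ranking function that needs no invariant.

\section{Examples}

We illustrate the proof on two programs from~\cite{HHLP13}.
An equation in the loop stands for two inequalities, so it contributes a slack with either sign.

For $P_\mathsf{yPositive}$ in Figure~\ref{fig-example}, take $g=y-1$.
The guard has slack $x$, and the update of $x$ has slacks $\pm(x-y-x')$.
An identity of the form~\eqref{eq-certificate} is
\[
\underbrace{(y-1)}_{\text{invariant}}\;+\;\underbrace{(x-y-x')}_{\text{slack}}\;+\;\underbrace{(x'-x)}_{\text{change of slack}}\;=\;-1.
\]
The last summand gives $F=x$ and the first gives $G=y-1$.

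The program $P_\mathsf{bound}$ has the stem $y'=23$ and the loop
\[
x\geq y\;\land\;x'=x-1\;\land\;y'=y.
\]
It has the ranking function $f=x$ with the non-decreasing invariant $y-23\geq 0$, but this function violates \eqref{phi4}.
In our proof this does no harm, since $f$ serves only to refute~\eqref{eq-system}.
The identity
\[
\underbrace{(x-1-x')+(y'-y)}_{\text{slacks}}\;+\;\underbrace{(x'-y')-(x-y)}_{\text{change of slack}}\;=\;-1
\]
has $\mu=0$ and gives the solution $F=x-y$, $G=0$.

\section{Concave Ranking Functions and Several Invariants}

The functions $F$ and $G$ are not built from $f$, and the proof uses little about $f$.
The same argument therefore works under weaker assumptions: $f$ need not be linear, its decrease need not be uniform, and it may rely on several invariants.

\begin{proposition}\label{prop-concave}
Let $P$ be a linear lasso program over the reals with non-empty stem and loop, and let $g_1\geq 0,\dots,g_k\geq 0$ be non-decreasing linear inductive invariants of $P$.
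Let $f:\mathbb{R}^n\rightarrow\mathbb{R}$ be a concave function such that $f(\vec x)\geq 0$ and $f(\vec x)>f(\vec x')$ for every loop step $(\vec x,\vec x')$ that starts in all $k$ invariants.
Then the or-to-plus method succeeds on $P$.
\end{proposition}

\begin{proof}
In~\eqref{eq-system}, replace $g(\vec x)\geq 0$ by the $k$ inequalities $g_i(\vec x)\geq 0$.
Given a solution, define $(\vec z,\vec z')$ as before; it is again a loop step that starts in all the invariants.
For $t\geq 1$ we have $\vec x'=(1-\frac1t)\vec x+\frac1t\vec z$, so concavity gives
\[
f(\vec z)\;\leq\; f(\vec x)-t\big(f(\vec x)-f(\vec x')\big).
\]
The right-hand side is negative for large $t$, a contradiction.
Farkas' Lemma now yields~\eqref{eq-certificate} with a non-negative combination $G=\sum_i\mu_ig_i$ in place of $\mu g$.
This $G$ satisfies \eqref{phi1} and \eqref{phi2} because each $g_i$ does, and \eqref{phi3} and \eqref{phi4} follow as before.
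\qed
\end{proof}

\section{Conclusion}

We have proved that the or-to-plus method is complete over the reals for linear ranking functions with non-decreasing linear supporting invariants.
The proof consists of one extrapolation of two loop steps and one application of Farkas' Lemma.
It also explains the shape of the constraints: the invariant appears as a summand in \eqref{phi3} because it is one of the inequalities in~\eqref{eq-system}, and it is not needed in \eqref{phi4} because the ranking function is a non-negative combination of slacks.
We make no claim about programs over the integers, where the method is incomplete~\cite{HHLP13}.

\begin{thebibliography}{10}

\bibitem{BDG19}
A.~M. Ben-Amram, J.~J. Dom\'enech, and S.~Genaim.
\newblock Multiphase-linear ranking functions and their relation to recurrent sets.
\newblock In {\em SAS}, 2019. arXiv:1811.07340.

\bibitem{BG17}
A.~M. Ben-Amram and S.~Genaim.
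\newblock On multiphase-linear ranking functions.
\newblock In {\em CAV}, 2017. arXiv:1703.07547.

\bibitem{BGOW25}
A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell.
\newblock Termination analysis of linear-constraint programs.
\newblock arXiv:2509.06752, 2025.

\bibitem{BMS05}
A.~R. Bradley, Z.~Manna, and H.~B. Sipma.
\newblock Linear ranking with reachability.
\newblock In {\em CAV}, 2005.

\bibitem{CS01}
M.~Col\'on and H.~B. Sipma.
\newblock Synthesis of linear ranking functions.
\newblock In {\em TACAS}, 2001.

\bibitem{HHLP13}
M.~Heizmann, J.~Hoenicke, J.~Leike, and A.~Podelski.
\newblock Linear ranking for linear lasso programs.
\newblock In {\em ATVA}, 2013. arXiv:1401.5347.

\bibitem{Leike13}
J.~Leike.
\newblock Ranking function synthesis for linear lasso programs.
\newblock Master's thesis, University of Freiburg, 2013. arXiv:1401.5351.

\bibitem{LH14}
J.~Leike and M.~Heizmann.
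\newblock Geometric series as nontermination arguments for linear lasso programs.
\newblock arXiv:1405.4413, 2014.

\bibitem{PR04}
A.~Podelski and A.~Rybalchenko.
\newblock A complete method for the synthesis of linear ranking functions.
\newblock In {\em VMCAI}, 2004.

\bibitem{Schrijver86}
A.~Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock Wiley, 1986.

\end{thebibliography}

\end{document}
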